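# Matching prior pairs via a single integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudo and Yano gave an information-geometric condition on two priors under which the posterior mean for the first agrees with the Maximum A Posteriori (MAP) estimate for the second up to $o_p(n^{-1})$. We give a short proof of their theorem. One integration by parts writes $n$ times the difference of the two estimates as the posterior average of a bounded function, up to a boundary term. The theorem follows by evaluating the limit of this function at the true parameter. The proof uses no Gaussian approximation, and it needs only three derivatives of the log-likelihood and one derivative of each prior.

***Keywords:*** Bayesian inference, Information geometry, Integration by parts, Matching prior pair

## 1. Introduction

The mean and the mode of a regular posterior distribution typically differ by a term of order $n^{-1}$, where $n$ is the sample size. Changing the prior moves either estimate by the same order, so the gap may be closed by using one prior for the mean and another for the mode. Okudo and Yano (2024) call two such priors a matching prior pair. Their Theorem 2.1 gives a matching condition in terms of the Jeffreys prior and the e-connection. Their proof expands the log-likelihood to fifth order, integrates the resulting polynomials against a Gaussian density, and divides two asymptotic series. It then compares the outcome with a separate expansion of the MAP estimate around the maximum likelihood estimate (MLE).

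This paper replaces both expansions by one exact identity. To see the idea, take one dimension and flat priors. Let $L_n$ be the average log-likelihood and $m$ its maximizer, and write $L_n'(\theta)=-H(\theta)(\theta-m)$. Then
$$
n(\theta-m)\,e^{nL_n}=-H^{-1}\,(e^{nL_n})'.
$$
After an integration by parts, the posterior mean of $n(\theta-m)$ becomes that of $(H^{-1})'$, apart from boundary terms. The factor $n$ has disappeared, so posterior consistency is enough to find the limit. The same computation works in any dimension and with two priors. It involves no rescaling by $\sqrt n$, no Gaussian integral, no estimate of posterior variances and no central limit theorem.

The value of the limit is classical. Rigorous posterior expansions are given by Johnson (1970) and Kass, Tierney and Kadane (1990). Ghosh and Liu (2011) treat the matching of the posterior mean with the MLE, and Tanaka (2023) puts their condition in geometric form. Katsevich (2023) obtains the gap between mean and mode, with explicit error bounds, from a skew-corrected Gaussian approximation under four derivatives. S. Yano (2026) recovers the matching condition from second-order expansions for invariant measures of Markov processes, assuming moment bounds of all orders and concentration on shrinking balls.

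The closest work in method is that of Woodroofe (1992), Weng and Woodroofe (2000) and Weng (2010), who derive posterior expansions by integration by parts. They change variables to bring out a Gaussian factor and then apply Stein's identity. Bleistein and Handelsman (1975, Chapter 8) treat Laplace integrals by a change of variables and the divergence theorem. Our argument follows this tradition, but replaces the change of variables by Hadamard's factorization of a gradient through an averaged Hessian. Centering the posterior by the optimality condition of the MAP estimate appears, for linear inverse problems, in Burger and Lucka (2014).

Section 2 states the theorem and gives an example, and Section 3 contains the proof. The Supplement compares our conditions with the original ones. In particular, the original argument presupposes that only parameter values near the truth affect the estimates. We state this explicitly and show that it cannot be omitted.

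## 2. Matching prior pairs

We fix the notation and the regularity conditions before stating the theorem.

### 2.1. Preparation

Let $y(1),y(2),\ldots$ be independent with density $p(y;\theta_0)$, where $\theta_0$ is an interior point of $\Theta\subset\mathbb R^d$. Write $l=\log p$, $\partial_a=\partial/\partial\theta^a$, $\partial_{ab}=\partial_a\partial_b$, and so on. Repeated indices are summed, and a matrix with upper indices denotes the inverse matrix. The Fisher metric, the e-connection coefficients and the skewness tensor are
$$
g_{ab}=\mathrm E_\theta[\partial_al\,\partial_bl],\qquad
\Gamma^{\rm e}_{abc}=\mathrm E_\theta[\partial_{ab}l\,\partial_cl],\qquad
T_{abc}=\mathrm E_\theta[\partial_al\,\partial_bl\,\partial_cl].
$$
The Jeffreys prior is $\pi_{\rm J}=(\det g)^{1/2}$. Let $\hat\theta_{\rm PM}$ be the posterior mean for a prior density $\pi_{\rm PM}$, let $\hat\theta_{\rm MAP}$ be the MAP estimate for a prior density $\pi_{\rm MAP}$, and let $\hat\theta_{\rm MLE}$ be the MLE. The priors may be improper.

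We assume the following on an open ball around $\theta_0$. These conditions are weaker than those of Okudo and Yano (2024); see the Supplement.

- **C1.** Each $l(y;\cdot)$ is $C^3$, and its derivatives of orders one to three are bounded by a function of $y$ that is integrable under $\theta_0$.
- **C2.** The functions $\Gamma^{\rm e}$ and $T$ are continuous, and the usual duality relation $\partial_ag_{bc}=\Gamma^{\rm e}_{abc}+\Gamma^{\rm e}_{acb}+T_{abc}$ holds. At $\theta_0$, the matrix $g$ is positive definite and $\mathrm E_{\theta_0}[\partial_{a_1\cdots a_r}p/p]=0$ for $r=1,2,3$.
- **C3.** Both priors are positive and $C^1$.

Put
$$
L_n(\theta)=\frac1n\sum_{t=1}^n\{l(y(t);\theta)-l(y(t);\theta_0)\},\qquad L(\theta)=\mathrm E_{\theta_0}[L_n(\theta)].
$$
By C1, the function $L$ is $C^3$ near $\theta_0$ and may be differentiated under the expectation. We have $\partial_ap/p=\partial_al$ and
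$$
\frac{\partial_{ab}p}{p}=\partial_{ab}l+\partial_al\,\partial_bl,\qquad
\frac{\partial_{abc}p}{p}=\partial_{abc}l+\partial_{ab}l\,\partial_cl+\partial_{ac}l\,\partial_bl+\partial_{bc}l\,\partial_al+\partial_al\,\partial_bl\,\partial_cl .
$$
Taking expectations and using C2 gives the Bartlett identities
$$
\partial_aL=0,\qquad \partial_{ab}L=-g_{ab},\qquad \partial_{abc}L=-\partial_ag_{bc}-\Gamma^{\rm e}_{bca}\qquad\text{at }\theta_0. \tag{1}
$$

Fix a closed ball $B$ centered at $\theta_0$, inside the ball of C1–C3, on which the Hessian $\nabla^2L$ is negative definite. The posterior density truncated to $B$ and the corresponding estimates are
$$
q_n=\frac{e^{nL_n}\pi_{\rm PM}}{\int_Be^{nL_n}\pi_{\rm PM}\,d\theta},\qquad
\bar\theta_n=\int_B\theta\,q_n\,d\theta,\qquad
m_n\in\operatorname*{arg\,max}_{B}\,e^{nL_n}\pi_{\rm MAP}.
$$
The last condition says that parameter values outside $B$ do not matter. It holds trivially if the estimates are computed over $B$.

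- **C4.** The estimates $\hat\theta_{\rm MLE}$ and $\hat\theta_{\rm MAP}$ lie in $B$ with probability tending to one, and $\hat\theta_{\rm PM}=\bar\theta_n+o_p(n^{-1})$.

The only limit theorem we use is the uniform strong law of large numbers (van der Vaart, 1998, Example 19.8). It states that if $f(y,\theta)$ is measurable in $y$, continuous in $\theta$ on a compact set, and dominated by an integrable function of $y$, then almost surely $n^{-1}\sum_tf(y(t),\theta)\to\mathrm E_{\theta_0}f(y,\theta)$ uniformly on that set. By C1 and the mean value theorem, it applies to $l(y;\theta)-l(y;\theta_0)$ and its first three derivatives. Thus, almost surely,
$$
L_n\to L\quad\text{uniformly on $B$, together with the derivatives up to order three.} \tag{2}
$$

### 2.2. Main results

Define
$$
D_a=\partial_a\log\frac{\pi_{\rm PM}}{\pi_{\rm MAP}}-\Big(\partial_a\log\pi_{\rm J}+\frac12g^{bc}\,\Gamma^{\rm e}_{bca}\Big)\qquad(a=1,\ldots,d).
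$$
Since $\partial_a\log\pi_{\rm J}=\frac12g^{bc}\partial_ag_{bc}$, the function $D$ is continuous near $\theta_0$, and (1) gives
$$
D_a=\partial_a\log\frac{\pi_{\rm PM}}{\pi_{\rm MAP}}+\frac12g^{bc}\,\partial_{abc}L\qquad\text{at }\theta_0. \tag{3}
$$

**Theorem 2.1.** *Assume C1–C3.*

*(i) Almost surely, for every choice of the maximizers $m_n$,*
$$
n(\bar\theta_n-m_n)^a\to g^{ab}(\theta_0)D_b(\theta_0).
$$

*(ii) If C4 also holds, then*
$$
\hat\theta^a_{\rm PM}-\hat\theta^a_{\rm MAP}=\frac1n\,g^{ab}(\hat\theta_{\rm MLE})D_b(\hat\theta_{\rm MLE})+o_p(n^{-1}). \tag{4}
$$
*Hence $\hat\theta_{\rm PM}-\hat\theta_{\rm MAP}=o_p(n^{-1})$ if and only if $D(\hat\theta_{\rm MLE})=o_p(1)$.*

**Remark 2.1.** Theorem 2.1 of Okudo and Yano (2024) states that $D(\hat\theta_{\rm MLE})=o_p(n^{-1})$ implies $\hat\theta_{\rm PM}-\hat\theta_{\rm MAP}=o_p(n^{-1})$. This is contained in (ii).

**Remark 2.2.** Condition C4 excludes no case covered by the original argument. Under the original assumptions, it is a consequence of the two expansions on which that argument rests. The Supplement proves this and gives a sufficient condition for C4.

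### 2.3. Example

The identity behind the theorem, Lemma 3.2 below, also explains the exact matching that Okudo and Yano observe in the Poisson model. Let $\theta$ be the Poisson mean and suppose that the sample mean $\bar y$ is positive. Take $\pi_{\rm PM}\propto\theta^{\alpha-1}e^{-\beta\theta}$ with $\alpha,\beta>0$, and $\pi_{\rm MAP}\propto\theta\,\pi_{\rm PM}$. The computation in the lemma applies on all of $(0,\infty)$, with vanishing boundary terms. In its notation,
$$
H_n(\theta)=\frac{\bar y}{\hat\theta_{\rm MAP}\,\theta},\qquad F_n(\theta)=-\frac{\alpha}{\bar y}\,(\theta-\hat\theta_{\rm MAP}).
$$
The identity therefore reads $(n+\alpha/\bar y)(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})=0$.

## 3. Proofs

**Proof of Theorem 2.1.** Fix a sample sequence for which (2) holds. We use two lemmas, whose proofs follow this one. The first is consistency.

**Lemma 3.1.** *For each $\epsilon>0$, $q_n\to0$ uniformly on $B_\epsilon=\{\theta\in B:\|\theta-\theta_0\|\ge\epsilon\}$. Moreover, $m_n\to\theta_0$.*

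By this lemma and (2), for all large $n$ the point $m_n$ is interior to $B$ and $\nabla^2L_n$ is negative definite on $B$. For such $n$, the matrix
$$
H_n(\theta)=-\int_0^1\nabla^2L_n\big(m_n+s(\theta-m_n)\big)\,ds
$$
is positive definite and $C^1$ on $B$. Put
$$
F_n^a(\theta)=H_n^{ab}(\theta)\big\{\partial_b\log\pi_{\rm PM}(\theta)-\partial_b\log\pi_{\rm MAP}(m_n)\big\}+\partial_bH_n^{ab}(\theta).
$$

**Lemma 3.2.** *For such $n$, with $\nu$ the outward unit normal of $B$,*
$$
n(\bar\theta_n-m_n)^a=\int_BF_n^a\,q_n\,d\theta-\int_{\partial B}H_n^{ab}\,\nu_b\,q_n\,dS. \tag{5}
$$

**Step 1: Passing to the limit.** Define $H$ and $F$ by the same formulas, with $(L,\theta_0)$ in place of $(L_n,m_n)$. The derivatives of $L$ up to order three are uniformly continuous on $B$. Hence (2) and $m_n\to\theta_0$ give $H_n\to H$ uniformly on $B$, together with first derivatives. Since $H$ is positive definite on the compact set $B$, the same holds for the inverses. Thus $F_n$ converges uniformly to the continuous function $F$.

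By Lemma 3.1, the boundary term in (5) tends to zero and the probability densities $q_n$ concentrate at $\theta_0$. Therefore
$$
n(\bar\theta_n-m_n)\to F(\theta_0).
$$

**Step 2: Evaluating the limit.** At $\theta_0$ we have $H=g$ by (1), and
$$
\partial_bH_{cd}=-\partial_{bcd}L\int_0^1s\,ds=-\frac12\partial_{bcd}L .
$$
The derivative of the inverse satisfies $\partial_bH^{ab}=-H^{ac}(\partial_bH_{cd})H^{db}$. Hence, at $\theta_0$,
$$
F^a=g^{ac}\Big\{\partial_c\log\frac{\pi_{\rm PM}}{\pi_{\rm MAP}}+\frac12g^{bd}\,\partial_{cbd}L\Big\}=g^{ac}D_c
$$
by (3). This proves (i).

For (ii), choose $m_n=\hat\theta_{\rm MAP}$ whenever $\hat\theta_{\rm MAP}\in B$. Then (i) and C4 give $n(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})\to g^{-1}(\theta_0)D(\theta_0)$ in probability. Lemma 3.1 with a constant $\pi_{\rm MAP}$, together with C4, gives $\hat\theta_{\rm MLE}\to\theta_0$ in probability. Since $g$, $g^{-1}$ and $D$ are continuous at $\theta_0$, both (4) and the stated equivalence follow. ∎

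**Proof of Lemma 3.1.** The function $L$ is strictly concave on $B$, with $L(\theta_0)=0$ and $\nabla L(\theta_0)=0$. So there are $\eta>0$ and a ball $U\subset B$ around $\theta_0$ such that $L\le-4\eta$ on $B_\epsilon$ and $L\ge-\eta$ on $U$. For large $n$ we have $|L_n-L|\le\eta$ on $B$, and hence
$$
\sup_{B_\epsilon}q_n\le\frac{e^{-3n\eta}\max_B\pi_{\rm PM}}{e^{-2n\eta}\int_U\pi_{\rm PM}\,d\theta}\to0 .
$$
Likewise, $e^{nL_n}\pi_{\rm MAP}$ tends to zero uniformly on $B_\epsilon$, while its value at $\theta_0$ is $\pi_{\rm MAP}(\theta_0)>0$. Thus $m_n\notin B_\epsilon$ for large $n$. ∎

**Proof of Lemma 3.2.** Since $m_n$ is an interior maximizer, $n\nabla L_n(m_n)=-\nabla\log\pi_{\rm MAP}(m_n)$. By the fundamental theorem of calculus, $\nabla L_n(\theta)=\nabla L_n(m_n)-H_n(\theta)(\theta-m_n)$. Together these give
$$
\nabla\log q_n(\theta)=\nabla\log\pi_{\rm PM}(\theta)-\nabla\log\pi_{\rm MAP}(m_n)-nH_n(\theta)(\theta-m_n).
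$$
Consequently,
$$
\partial_b\big(H_n^{ab}q_n\big)=\big(\partial_bH_n^{ab}+H_n^{ab}\,\partial_b\log q_n\big)q_n=\big\{F_n^a-n(\theta-m_n)^a\big\}q_n .
$$
Integrating over $B$ and applying the divergence theorem gives (5). ∎

## Supplement

This supplement relates C1–C4 to the original assumptions. The proof of Theorem 2.1 does not depend on it.

### Regularity conditions

Okudo and Yano (2024) adopt the following conditions from Hartigan (1998). Below, $y^n=(y(1),\ldots,y(n))$ and $\epsilon,\epsilon'>0$ are arbitrary.

- **A1.** Each $l(y;\cdot)$ is five times differentiable near $\theta_0$.
- **A2.** The first four derivatives of $l$, and the local maxima of its squared fifth derivatives, have all moments. The moments are differentiable near $\theta_0$.
- **A3.** The Fisher information at $\theta_0$ is positive definite.
- **A4.** At $\theta_0$, $\mathrm E_{\theta_0}[\partial_{a_1\cdots a_r}p/p]=0$ for $r=1,\ldots,4$.
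- **A5.** The priors are positive and twice differentiable near $\theta_0$.
- **A6.** $\mathrm P(\|\hat\theta_{\rm MLE}-\theta_0\|>\epsilon)=o(n^{-2})$.
- **A7.** The variable $t_n=n^2\int_{\|\theta-\theta_0\|>\epsilon}\sup_yp(y;\theta)\,\pi(\theta\mid y^n)\,d\theta$ satisfies $\mathrm P(t_n>\epsilon')=o(n^{-2})$.
- **A8.** If $\mathrm E_\theta[l(y;\theta)-l(y;\theta_0)]\to0$, then $\theta\to\theta_0$.

**Conditions C1–C3.** By Taylor's theorem, the first three derivatives of $l$ are bounded near $\theta_0$ by a constant times the sum of the absolute values of the first four derivatives at $\theta_0$ and the local maxima of the absolute fifth derivatives. So A1 and A2 give C1. The duality relation in C2 is equation (3) in the setting of Okudo and Yano, and the rest of C2 follows from A2–A4. Finally, A5 gives C3.

**Condition C4.** The statement about the MLE follows from A6. Okudo and Yano explain A7 as allowing truncated posterior moments to be computed from parameter values near $\theta_0$. They also expand the equation for $\hat\theta_{\rm MAP}$ around $\hat\theta_{\rm MLE}$, which presupposes that the two are close. The other two statements of C4 express these uses.

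More precisely, under A1–A6, C4 holds whenever the conclusions of their Lemmas 4.1 and 4.2 hold. Their Lemma 4.2 gives $\hat\theta_{\rm MAP}=\hat\theta_{\rm MLE}+O_p(n^{-1})$, so $\hat\theta_{\rm MAP}\in B$ with probability tending to one. Their Lemma 4.1 is (4) for a constant $\pi_{\rm MAP}$, that is, with $\hat\theta_{\rm MLE}$ in place of $\hat\theta_{\rm MAP}$. By Theorem 2.1(i), $\bar\theta_n$ has the same expansion, so $\hat\theta_{\rm PM}=\bar\theta_n+o_p(n^{-1})$.

Condition C4 also follows from the usual global assumptions. Suppose that, for some $\delta>0$, we have $\sup_{\Theta\setminus B}L_n\le-\delta$ with probability tending to one. Suppose also that, for some $k\ge0$, almost surely
$$
\int(1+\|\theta\|)\,p(y^k;\theta)\,\pi_{\rm PM}(\theta)\,d\theta<\infty,\qquad \sup_\theta\,p(y^k;\theta)\,\pi_{\rm MAP}(\theta)<\infty .
$$
Applying the first assumption to $y(k+1),\ldots,y(n)$ shows that
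$$
\int_{\Theta\setminus B}(1+\|\theta\|)\,e^{nL_n}\pi_{\rm PM}\,d\theta
\qquad\text{and}\qquad
\sup_{\Theta\setminus B}e^{nL_n}\pi_{\rm MAP}
$$
are $O_p(e^{-n\delta})$. On the other hand, $L_n(\theta_0)=0$, and by (2) eventually $L_n\ge-\delta/2$ on a fixed small ball around $\theta_0$. Comparing these bounds gives all three statements of C4.

### Locality cannot be omitted

The formula in A7 controls the posterior mass of the tail but not its first moment. The following example satisfies A1–A8 and the matching condition, yet the untruncated posterior mean does not match the MAP estimate. So the original theorem has to be read with truncation or with a condition such as C4.

Let $\phi$ be the standard normal density and $I_j=(2^j,2^j+1)$. Take $\Theta=(-1,1)\cup\bigcup_{j\ge5}I_j$ and $\theta_0=0$, with
$$
p(y;\theta)=\phi(y-\theta)\ \text{ on }(-1,1),\qquad
p(y;\theta)=p_j(y):=\Big(1-\frac1j\Big)\phi(y)+\frac1j\,\phi(y-j)\ \text{ on }I_j .
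$$
Let both priors be proportional to the function equal to $1$ on $(-1,1)$ and to $w_j=2^{-j}j^{-2}$ on $I_j$. Then A1–A5 hold and $D=0$ on $(-1,1)$. Bounding $p_j$ below by each of its components gives $\int p_j\log(p_j/\phi)\,dy\ge j/2-\log2$, so A8 holds.

Put $R_j=\prod_{t\le n}p_j(y(t))/\phi(y(t))$ and $S=\sum_jw_jR_j$. We have $R_j<1$ whenever $\max_ty(t)<j/2$. Hence the posterior mean exists, and $\mathrm P(R_j\ge1)\le ne^{-j^2/8}$. Also,
$$
\mathrm E R_j^{1/2}\le\Big\{(1-1/j)^{1/2}+j^{-1/2}e^{-j^2/8}\Big\}^n\le e^{-n/(4j)} .
$$
Use Markov's inequality and split the sums at $j=\sqrt n$. This shows that $\sum_j\mathrm P(R_j\ge1)$ and $\mathrm ES^{1/2}\le\sum_j2^{-j/2}e^{-n/(4j)}$ are both $O(e^{-c\sqrt n})$ for some $c>0$. So for $0<\epsilon<1$, the event
$$
|\bar y|\le\epsilon/4,\qquad R_j<1\ \text{ for all }j,\qquad S\le n^{-3}
$$
has probability $1-o(n^{-2})$.

On this event $\hat\theta_{\rm MLE}=\hat\theta_{\rm MAP}=\bar y$, which gives A6. The normalizing constant
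$$
Z=\int_{-1}^1e^{n(\theta\bar y-\theta^2/2)}\,d\theta+S
$$
is at least a constant times $n^{-1/2}$. The posterior mass of $\{|\theta|>\epsilon\}$ is therefore at most $(2e^{-n\epsilon^2/4}+n^{-3})/Z=O(n^{-5/2})$. Since $p\le1$, this gives A7.

Finally, $R_j\ge(1-1/j)^n\ge1/4$ for $j\ge n\ge5$. On the same event,
$$
Z(\hat\theta_{\rm PM}-\bar y)=\int_{-1}^1(\theta-\bar y)\,e^{n(\theta\bar y-\theta^2/2)}\,d\theta+\sum_jw_jR_j\Big(2^j+\frac12-\bar y\Big)\ge-\frac{e^{-n/4}}{n}+\frac1{4n}.
$$
Since $Z\le(2\pi/n)^{1/2}e^{n\bar y^2/2}+S=O_p(n^{-1/2})$, we conclude that $n(\hat\theta_{\rm PM}-\hat\theta_{\rm MAP})\to\infty$ in probability.
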